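# A Short Proof of Efficiency for Sequential Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

We consider an *interdictor* who blocks at most $k$ arcs of a partially known network in each period, and who learns from the shortest paths that an *evader* takes in reply. Borrero, Prokopyev and Sauré showed that greedy and pessimistic policies for this problem are *efficient* with respect to both *regret* and *time-stability*. We give a short, self-contained proof of their theorem. Convergence and non-domination both follow from one observation: the interdictor's pessimistic estimate of the network would have produced the same history as the true network. Homogeneity follows from a bridge whose orientation is hidden. Exact and interval cost information are handled together.

*Key words*: Network interdiction, shortest path, $k$-most vital arcs, learning, efficient policies

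## 1. Introduction

In shortest path interdiction, one removes a limited number of arcs so as to lengthen the shortest route between two nodes, see, e.g., Israeli and Wood (2002). Borrero et al. (2016), hereafter BPS, introduced a repeated version in which the network must be learned from the evader's replies. Their main result (Theorem 2, with Theorem 1 as a special case) concerns policies that optimize against the known arcs, with uncertain costs set to their upper bounds. These policies converge, none of them is uniformly best or worst, and no other policy dominates them.

Borrero et al. (2019) extend these policies to general interdiction problems, under a different criterion called weak optimality. Yang et al. (2021) treat limited feedback, and Ketkov and Prokopyev (2020) study strategic evaders. We know of no proof of the three-part theorem other than that of BPS. That proof uses six lemmas, two propositions, and the auxiliary notions of spare networks and $k$-complete pairs. It is carried out first for exact costs and then again for intervals.

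The contribution of this note is a shorter route. Inside their last proof, BPS observe that the estimated network reproduces the history (their equation (8)). We start from this fact, Lemma 1 below, and show that it also yields convergence in a few lines. The auxiliary notions, the results that support them, and the second pass all become unnecessary. Three further ideas are due to BPS: bounding the true optimum by the estimated one, penalizing a policy at its first deviation, and testing homogeneity on a tie between two consecutive arcs. Our version of this test has finite regrets and works for every horizon. We also cover policies that deviate only by switching among greedy actions after convergence, a case that the original proof omits.

Section 2 states the model, Section 3 contains the proof, and Section 4 concludes.

**Notation.** A network $G$ on $N=\{1,\dots,n\}$ assigns a cost $c_a\in[0,\infty]$ to each $a\in N\times N$. Its arc set $A$ consists of the pairs of finite cost. A *path* is a simple directed $1$–$n$ path in $A$, and every network is assumed to have one. Let $z(G,I)$ be the least cost of a path that avoids $I$, or $\infty$ if there is none. For a fixed $k\ge1$, let $z^*(G):=\max_{|I|\le k}z(G,I)$. A maximizer, i.e., a set of $k$-most vital arcs, is called *optimal for $G$*. We write $H\ge G$ if no cost is lower in $H$ than in $G$. No path is then cheaper in $H$, so $z^*(H)\ge z^*(G)$.

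## 2. Problem Formulation

The initial information $\mathcal C_0$ consists of $N$, a set of known arcs $A_0$, and a bounded interval $[l_a,u_a]$ containing $c_a$ for each $a\in A_0$. The arcs with $l_a<u_a$ form the set $\widehat A_0$. Let $\mathbb G(\mathcal C_0)$ be the set of networks that agree with this information.

In period $t=0,1,\dots$, the interdictor blocks a set $I_t\subseteq A_0\cup P_0\cup\dots\cup P_{t-1}$ of at most $k$ arcs, and the evader replies with a path $P_t$. The assumptions are those of BPS:

**A1.** The interdictor sees $P_t$ and the cost of each of its arcs.

**A2.** $P_t$ is a shortest path avoiding $I_t$. If no path remains, we put $P_t=\emptyset$.

**A3.** Ties are broken by a fixed rule. If it picks $P$ from a family of paths, it picks $P$ from every subfamily containing $P$.

**A4.** $I_0=\emptyset$, and $I_t\ne\emptyset$ for $t\ge1$.[^1]

A *policy* $\pi$ chooses $I_t$ as a function of the history $\mathcal F_t$, which comprises $\mathcal C_0$ and all moves and observations before period $t$. For a horizon $T$, the *regret* of $\pi$ is

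$$R_T^\pi:=\sum_{t=0}^T\big(z^*(G)-z(G,I_t)\big),\qquad\text{where }\infty-\infty:=0.$$

Its *time-stability* $\tau_T^\pi$ is the least $t\le T$ such that $I_t,\dots,I_T$ are all optimal for $G$, or $T+1$ if there is no such $t$.

A class $\Pi^*_\mu$ of policies is *efficient* with respect to $\mu\in\{R,\tau\}$ if it has three properties:

**C1** (convergence). On each instance, every member plays only optimal sets from some finite period on.

**C2** (homogeneity). For every member $\pi$ there are a member $\lambda$, initial information $\mathcal C_0$ and two networks in $\mathbb G(\mathcal C_0)$ such that $\mu_T^\pi<\mu_T^\lambda$ on one and $\mu_T^\pi>\mu_T^\lambda$ on the other.

**C3** (non-domination). For every $\mathcal C_0$ and every non-member $\pi$, there are a member $\lambda$, a network in $\mathbb G(\mathcal C_0)$ and a horizon $T$ for which $\mu_T^\lambda<\mu_T^\pi$.

We make explicit two conventions that the proofs in BPS use tacitly. First, membership in **C3** refers to the behavior of $\pi$ under the given $\mathcal C_0$. Second, two regrets on one network are compared after cancelling the periods in which they agree. This matters only if $z^*(G)=\infty$, when period $0$ gives every policy infinite regret (see Remark 2).

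[^1]: BPS also assume that some set of $k$ arcs is not a cut. This is not part of their definition of $\mathbb G(\mathcal C_0)$, and we do not need it. For $n>k$, any network constructed below can be made to satisfy it by adding the missing arcs into node $1$, which lie on no path.

## 3. Efficient Interdiction Policies

The *pessimistic estimate* $G_t$ is the network with costs

$$\hat c_a:=\begin{cases}c_a&\text{if }a\in P_0\cup\dots\cup P_{t-1},\\ u_a&\text{for all other }a\in A_0,\\ \infty&\text{otherwise.}\end{cases}$$

Let $x$ be the first period $t\ge1$ in which the estimate predicts the evader's cost, that is, $z(G_t,I_t)=z(G,I_t)$. The class $\Lambda$ of BPS consists of the policies that satisfy, on every network,

$$I_t\text{ is optimal for }G_t\ \text{ for }1\le t\le x,\qquad I_t=I_x\ \text{ for }t>x.\tag{1}$$

When $\widehat A_0=\emptyset$, this is their class $\Gamma$.

Whether a move obeys (1) is determined by the preceding history. An admissible move that obeys (1) always exists, since blocking unknown arcs has no effect in $G_t$ and blocking an extra arc never hurts. Hence any finite run that obeys (1) is the beginning of a run of some policy in $\Lambda$.

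Regret and time-stability depend only on the evader's costs, so they cannot distinguish repeating a set from repeating its cost. Accordingly, let $\overline\Lambda\supseteq\Lambda$ consist of the policies that satisfy, on every network,

$$I_t\text{ is optimal for }G_t\ \text{ for }1\le t\le x,\qquad z(G,I_t)=z(G,I_x)\ \text{ for }t>x.\tag{2}$$

The proof rests on the following observation.

**LEMMA 1.** *Run any policy on $G\in\mathbb G(\mathcal C_0)$, and let $t\ge1$. Then $G_t\in\mathbb G(\mathcal C_0)$, $G_t\ge G$, and the same policy run on $G_t$ produces the same history $\mathcal F_t$.*

*Proof.* The first two claims hold by definition. Let $s<t$. Passing from $G$ to $G_t$ preserves the arc costs on $P_s$ and makes no path cheaper. So the shortest paths avoiding $I_s$ in $G_t$ form a subfamily of those in $G$, and this subfamily contains $P_s$. By **A3**, the reply to $I_s$ is again $P_s$. (If $I_s$ leaves no path in $G$, it leaves none in $G_t$.) Equal histories produce equal moves, so induction on $s$ finishes the proof. ∎

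The next two lemmas give **C1** and **C2**, for both $\Lambda$ and $\overline\Lambda$.

**LEMMA 2.** *For every $\pi\in\overline\Lambda$ we have $x\le|A|$, and $I_t$ is optimal for $G$ for all $t\ge x$.*

*Proof.* As $P_0\neq\emptyset$, some $P_t$ with $1\le t\le|A|$ uses no arc for the first time. Then $G_t=G_{t+1}$, and $G_{t+1}$ reproduces period $t$ by Lemma 1. Thus $x\le t\le |A|$. For all $s\ge x$, (2) and $G_x\ge G$ give

$$z(G,I_s)=z(G,I_x)=z(G_x,I_x)=z^*(G_x)\ge z^*(G).\qquad∎$$

**LEMMA 3.** *Let $n\ge\max\{4,k+2\}$. For every $\pi\in\overline\Lambda$ there is $\lambda\in\Lambda$ for which **C2** holds, for both measures and every $T\ge1$.*

*Proof.* Let $B$ be a union of $k+1$ internally disjoint paths with at most two arcs each. One is $1$–$2$–$n$, whose arcs cost $1$ each. The other $k$ have cost $0$ and include $1$–$3$–$n$. Let $\mathcal C_0$ disclose $B$ with its costs. (For an example with $\widehat A_0\ne\emptyset$, disclose only the interval $[0,1]$ for arc $(1,2)$.) Form $G$ by adding to $B$ the arc $(2,3)$, and $G'$ by adding $(3,2)$ instead, in each case at cost $0$. Either bridge creates exactly one new path, $1$–$2$–$3$–$n$ or $1$–$3$–$2$–$n$, of cost $1$.

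The two networks have the same shortest paths, so they yield the same $\mathcal F_1$, with estimate $B$. A set is optimal for $B$ exactly when it contains one arc from each zero-cost path. The evader's costs against such a set $I_1$ are as follows.

| | $B$ | $G$ | $G'$ |
|---|---|---|---|
| $(3,n)\in I_1$ | 2 | 2 | 1 |
| $(1,3)\in I_1$ | 2 | 1 | 2 |

Since $B\ge G$ and $B\ge G'$, we get $z^*(G)=z^*(G')=2$. Period $0$ therefore contributes regret $2$. On $G$ or $G'$, an entry $2$ means $x=1$, so $\tau_T=1$ and $R_T=2$. An entry $1$ means $\tau_T\ge2$ and $R_T\ge3$. Whichever row $\pi$ plays, take $\lambda\in\Lambda$ that plays the other. ∎

We can now prove the theorem of BPS.

**THEOREM 1.** *The class $\overline\Lambda$ is efficient with respect to both time-stability and regret, and the policy $\lambda$ in **C2** and **C3** can always be taken from $\Lambda$. In particular, $\Lambda\subseteq\Pi^*_\tau\cap\Pi^*_R$, with $\Pi^*_\tau=\Pi^*_R=\overline\Lambda$.*

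*Proof.* Only **C3** remains. Suppose that $\pi$ violates (2) on some $G\in\mathbb G(\mathcal C_0)$, for the first time in period $T$.

If $T\le x$, let $H:=G_T$. By Lemma 1, $\pi$ has the same history $\mathcal F_T$ on $H$, and so it plays $I_T$, which is not optimal for $H$. Take $\lambda\in\Lambda$ that copies this run before period $T$. Its next move is optimal for $G_T=H$, by (1).

If $T>x$, let $H:=G$, and take $\lambda\in\Lambda$ that copies the run through period $x$. It then repeats $I_x$, which is optimal for $H$ by Lemma 2. The policy $\pi$ matches this cost before period $T$, but not in period $T$.

In either case, the two policies impose equal costs on $H$ before period $T$, and in period $T$ only $\lambda$ is optimal. Hence $\tau_T^\lambda\le T<\tau_T^\pi$ and $R_T^\lambda<R_T^\pi$. ∎

The proof is complete. The following remarks concern the scope of the statement.

**REMARK 1.** Nothing is lost by using $\overline\Lambda$. BPS verify **C3** for policies that, on some $G$, play a set $I_t$ ($t\ge1$) that is not optimal for $G_t$. Every such policy lies outside $\overline\Lambda$, so Theorem 1 covers it. This is immediate if $t\le x$. If $t>x$, run the policy on $G_t$. By Lemma 1 it has the same $x$ and then plays a non-optimal set, which Lemma 2 forbids in $\overline\Lambda$.

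The only policies exempt from **C3** are those satisfying (2). Each imposes, on every network, the same costs as the member of $\Lambda$ obtained by freezing it at $x$. They cannot in general be beaten. For instance, if $n\ge k+2$ and all pairs are known arcs of cost $0$, then every move is optimal, although (1) forbids changing moves. ∎

**REMARK 2.** The regrets in **C3** can be made finite if $n\ge k+2$ and the evader is not cut off before period $T$. The latter condition is automatic when $T\le x$, because a cut of $G$ is always predicted correctly.

Replace every infinite cost in $H$ by a number $M$ greater than the sum of its finite costs. The result is still in $\mathbb G(\mathcal C_0)$. A move that left a path in $H$ receives the same reply, of cost below $M$, while a cut of $H$ now yields at least $M$. Thus the two policies still tie before period $T$, and $\lambda$ still does strictly better in period $T$. The new network has $n-1>k$ arc-disjoint paths, so both regrets are finite. ∎

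## 4. Concluding Remarks

The pessimistic estimate bounds the true network from above and is itself a possible truth. Once it stays unchanged for one period, its prediction is correct and the greedy move is optimal. A policy that does not optimize against it is beaten in the case where it is the truth. Lemmas 1 and 2 and the proof of **C3** treat paths only as nonempty sets with additive costs. They therefore apply equally to an evader who selects spanning trees, perfect matchings, or members of any other fixed family of nonempty sets.
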